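\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{A\arabic{cond}}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{\bf Honest inference for edge weights in ordered\\ Gaussian DAGs with equal error variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on an edge weight $\beta_{k,j}$ in a Gaussian directed acyclic graph with $p\ge n$ nodes, a given ordering, equal error variances and a known bound on the spectrum. Equality of the variances makes a sparsity assumption unnecessary for asymptotic coverage. We determine what such coverage costs when the graph is in fact sparse. Up to signs, let $v$ consist of a one and the weights of the edges from $k$ to the nodes between $k$ and $j$. The de-biased Lasso has asymptotic variance $\|v\|_2^2$. For one-sided bounds that are valid without sparsity, the efficiency bound is $\|v\|_2^2+\|v\|_{4/3}^2$, provided that the graph is sufficiently sparse, $j-k$ is not too large and $k$ has sufficiently many predecessors. For degrees $d\le\sqrt n/\log p$, $k\ge n^3$, $\log p\asymp\log k$ and arbitrary $j-k$, the optimal worst-case length of a two-sided interval is of order
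\[
\frac{\|v\|_{4/3}}{\sqrt n}+\frac{\|v\|_1\sqrt{d\log p}+\min(j-k,n^2)^{1/4}}{n^{3/4}}.
\]
The lower bounds hold away from the boundary of the spectral constraint.
\end{abstract}

\section{Coverage without sparsity}

\subsection{Introduction}

Directed acyclic graphs (DAGs) describe systems of variables that are generated one after another. We consider the Gaussian structural equations
\begin{equation}\label{sem}
X_l=\sum_{i<l}\beta_{i,l}X_i+\epsilon_l,\qquad l=1,\dots,p,
\end{equation}
where the $\epsilon_l$ are independent $\cN(0,\omega^2)$ and $\omega>0$ is unknown. The matrix $B=(\beta_{i,l})$ is strictly upper triangular, with columns $\beta_l$. The covariance matrix of $X$ is $\omega^2\Sigma_B$, where $\Sigma_B^{-1}=(I-B)(I-B)^T$. From $n$ independent observations we seek confidence statements for one edge weight $\beta_{k,j}$, $k<j$.

Equal error variances make the graph identifiable \citep{pb}. \citet[Section 2]{jvdg} use this to recover the ordering and then apply a de-biased Lasso to the regression of $X_j$ on its predecessors. Under a sparsity condition of order $o(\sqrt n/\log p)$ they obtain an asymptotically normal estimator. To express its variance, put
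\[
V:=\{k,\dots,j-1\},\qquad m:=j-k,\qquad v_k:=1,\qquad v_l:=-\beta_{k,l}\quad(k<l<j).
\]
The variance is $\omega^2$ times the $k$-th diagonal entry of the inverse covariance matrix of the predecessors, and this equals $\|v\|_2^2$. In that construction the equal variances play no further role once the ordering has been found. We take the ordering as given and ask how far the second step can be improved by using them.

If $j=o(n)$, as in the regime treated by \citet{jvdg}, the answer is classical. Least squares gives exact intervals with asymptotic variance $\|v\|_2^2$, and sparsity is not needed. The question becomes substantial when there are more predecessors than observations.

In that regime, the coverage guarantees for the de-biased Lasso \citep{zz,vdg,jm} rest on sparsity. \citet{bfz} allow dense regression coefficients, but require a sparse row of the precision matrix. When the noise level and the design are unknown, \citet{cg17} showed that some such assumption is unavoidable. For $D\lesssim n/\log p$ and $D\le p^{c}$ with $c<1/2$, an interval that is valid for all $D$-sparse vectors has length at least of order $D\log p/n$, even at much sparser vectors. When the noise level is known, the residual variance measures the error of an estimator. \citet{nvdg} use this to build Euclidean confidence balls whose radius is of order $n^{-1/4}$ at very sparse vectors; see also \citet{cg18}. Projecting such a ball gives an interval of length $n^{-1/4}$, which is the best earlier guarantee for our problem that we know of. For equal-variance DAGs, \citet{sfhd} and \citet{sd} construct likelihood-based confidence sets for total effects. They address uncertainty about the graph in low dimensions.

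We construct intervals that are valid without sparsity and whose length at sparse graphs can be as small as $n^{-1/2}$. We then prove matching lower bounds, first for the asymptotic variance and next for the length in a much wider regime.

Several tools are borrowed. The use of excess residual variance comes from \citet{nvdg}. Bounding a bias by a product of two $L^2$ errors is standard in the analysis of omitted variables \citep{ccnss}. We estimate a squared norm by a quadratic statistic in the manner of \citet{dicker} and \citet{vg}. Our mixture calculations are of the kind used by \citet{itv}, \citet{ren} and \citet{cg17}. The new steps are to control the error of the de-biasing direction through the residual variances of the children of $k$, and to construct equal-variance graphs for which this control is tight.

\medskip
Throughout, $n\to\infty$ and $p\ge n$. The quantities $p,k,j,d,B,\omega$ may depend on $n$. We write $\|v\|_0$ for the number of non-zero entries of $v$, $e_l$ for the $l$-th unit vector, $\rightsquigarrow$ for convergence in distribution, and $z_\alpha:=\Phi^{-1}(1-\alpha)$. Let $\cB(L)$ be the set of all $B$ for which the eigenvalues of $\Sigma_B$ lie in $[1/L,L]$.

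\begin{cond}[Bounded spectrum]\label{A1}
$B\in\cB(L)$ for a known constant $L>1$.
\end{cond}

\begin{cond}[Sparsity]\label{A2}
For an integer $1\le d\le\sqrt n/\log p$, each of the nodes $k,\dots,j$ has at most $d$ parents, and $\|v\|_0\le d+1$.
\end{cond}

Fix $\alpha\in(0,1/2)$. We call an interval $I$ \emph{honest} if
\[
\liminf_{n\to\infty}\ \inf_{B\in\cB(L),\,\omega>0}\PP_{B,\omega}(\beta_{k,j}\in I)\ge1-\alpha,
\]
and an upper bound $U$ honest if $(-\infty,U]$ is. Condition \ref{A2} does not enter this definition. It only describes the graphs at which we evaluate precision, and our procedures do not use $d$.

\subsection{Bounding the bias of a de-biased estimator}\label{sec:bias}

For the moment, fix arbitrary vectors $\hat\beta_l$ supported on $\{1,\dots,l-1\}$, for $k\le l\le j$, and $\hat v\in\R^V$. Define
\[
R_l:=X_l-\hat\beta_l^TX,\qquad
\hat\theta:=\sum_{l\in V}\hat v_l(e_l-\hat\beta_l),\qquad
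Q:=\hat\theta^TX=\sum_{l\in V}\hat v_lR_l .
\]
The population version of the de-biased estimator is $\hat\beta_{k,j}+\E(QR_j)$. Since $R_l-\epsilon_l$ is independent of $\epsilon_l$,
\[
h_l:=\E(R_l-\epsilon_l)^2=\E R_l^2-\omega^2 .
\]
The first nodes in the ordering reveal $\omega^2$, so $h_l$ can be estimated whether or not the graph is sparse.

Let $J_1:=V\cup\bigcup_{l\in V}\supp\hat\beta_l$. Put $J:=J_1$ if $|J_1|\le n$, and $J:=V$ otherwise. Define
\[
A:=\sum_{l\in V}|\hat v_l|\sqrt{h_l},\qquad
H:=\sum_{l\in V}h_l,\qquad
G:=\|\E(QX_J)-e_k\|_2^2 .
\]
Finally let $\gamma:=L\min(1,2\sqrt H)$ if $|J_1|\le n$, let $\gamma:=L$ otherwise, and let $C_1:=4L^{3/2}$.

\begin{lemma}\label{lem:bias}
Assume Condition \ref{A1}, $1\le\omega^2\le2$ and $\|\hat\theta\|_2\le2L$. Then
\[
|\hat\beta_{k,j}+\E(QR_j)-\beta_{k,j}|\le\sqrt{h_j}\,\min\big\{C_1,\ (1+\gamma)A+C_1\sqrt G\big\}.
\]
\end{lemma}

The leading term $\sqrt{h_j}\,A$ explains the exponent $4/3$. The data cannot exclude excess variances with $\|h\|_2\lesssim n^{-1/2}$. The vector $(\sqrt{h_l})$ then ranges over an $\ell_4$-ball, and the dual norm is $\ell_{4/3}$.

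\subsection{Construction of the confidence bounds}

Fix $\eta\in(0,\alpha)$. Split the sample into two parts of size $n_1:=\lceil\eta n/2\rceil$ and a third of size $N:=n-2n_1$. The constants $C_0=C_0(L)$ and $t=t(L,\eta)\ge1$ below are taken sufficiently large.

\medskip\noindent\emph{Step 1: the noise level.}
On the first part, regress $X_l$ on all its predecessors by least squares, for each $l\le n_1/2$. Let $\mathrm{RSS}$ be the total of the residual sums of squares, and let $f:=\sum_{l\le n_1/2}(n_1-l+1)$. Put $\hat\omega^2:=\mathrm{RSS}/(f+n\log n)$ and divide all remaining data by $\hat\omega$.

\medskip\noindent\emph{Step 2: initial estimators.}
On the second part, let $\mathbf X_l$ be the $l$-th data column and $\mathbf X_{<l}$ the matrix of the preceding columns. Take $\lambda:=C_0\sqrt{\log p/n_1}$. For $k\le l\le j$, minimize
\[
\|\mathbf X_l-\mathbf X_{<l}\beta\|_2^2/n_1+2\lambda\|\beta\|_1,
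\]
and obtain $\hat\beta_l$ by setting the entries of modulus at most $\lambda$ to zero. For $k<l<j$, following \citet{jm}, let $x_l$ minimize $\|\mathbf X_{<l}x\|_2$ subject to $\|\mathbf X_{<l}^T\mathbf X_{<l}x/n_1-e_k\|_\infty\le\lambda$, with $x_l:=0$ if this is infeasible. Put $\hat v_k:=1$ and
\[
\tilde\beta_{k,l}:=\hat\beta_{k,l}+x_l^T\mathbf X_{<l}^T(\mathbf X_l-\mathbf X_{<l}\hat\beta_l)/n_1,\qquad
\hat v_l:=-\sign(\tilde\beta_{k,l})\,(|\tilde\beta_{k,l}|-\lambda)_+ .
\]
If $\|\hat\theta\|_2>2L$ or $\|\hat v\|_0>n$, reset all $\hat\beta_l$ to $0$ and $\hat v$ to $e_k$. Define $\hat\kappa:=\|\hat v\|_{4/3}$ and the weights
\[
\pi_j:=\hat\kappa,\qquad
\pi_l:=\hat\kappa^{1/3}|\hat v_l|^{2/3},\qquad
\pi_l(\tau):=\min(\pi_l,\tau|\hat v_l|)\qquad(l\in V,\ \tau>0).
\]
With the convention $0/0=0$, they satisfy
\begin{equation}\label{weights}
\sum_{l\in V}\hat v_l^2/\pi_l=\hat\kappa,\qquad\sum_{l\in V}\pi_l^2=\hat\kappa^2 .
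\end{equation}

\medskip\noindent\emph{Step 3: de-biasing.}
Let $\PN$ denote the average over the third part. Put
\[
\hat h_l:=\PN R_l^2-1+16\log n/N .
\]
Let $\hat G$ be the inner product of two averages of $QX_J-e_k$, taken over disjoint sets of $\lfloor N/2\rfloor$ observations of the third part. Define
\begin{gather*}
\bar h:=4\big(\hat h_j+t/\sqrt N\big)_+,\qquad
\bar H:=4\Big(\sum_{l\in V}\hat h_l+t\sqrt{m/N}\Big)_+,\qquad
\bar G:=2\big(\hat G+t\sqrt{|J|}/N\big)_+,\\
\bar A^2:=\inf_{\tau>0}\ 4\Big(\sum_{l\in V}\frac{\hat v_l^2}{\pi_l(\tau)}\Big)\Big(\sum_{l\in V}\pi_l(\tau)\hat h_l+\frac{t\hat\kappa}{\sqrt N}\Big)_+ ,
\end{gather*}
and let $\bar\gamma$ be $\gamma$ with $\bar H$ in place of $H$. The interval $\hat I$ has centre $\hat\beta_{k,j}+\PN(QR_j)$ and half-length
\[
t\sqrt{(1+\bar h)/N}+\sqrt{\bar h}\,\min\big\{C_1,\ (1+L)\bar A+C_1\sqrt{\bar G}\big\}.
\]

\subsubsection*{Coverage and length}

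Define
\begin{equation}\label{rho}
\rho_n:=\frac{\|v\|_{4/3}}{\sqrt n}+\frac{\|v\|_1\sqrt{d\log p}}{n^{3/4}}+\frac{\min(m,n^2)^{1/4}}{n^{3/4}} .
\end{equation}

\begin{theorem}[Regime $p\ge n$]\label{thm:length}
The interval $\hat I$ is honest. Under Conditions \ref{A1} and \ref{A2}, its length is $\cO_P(\rho_n)$, uniformly in $B$ and $\omega$.
\end{theorem}

The coverage statement places no upper limit on $p$. Under Conditions \ref{A1} and \ref{A2} we always have $\rho_n=\cO(n^{-1/4})$, and $\rho_n=o(n^{-1/4})$ as soon as $m=o(n^2)$.

\subsubsection*{Asymptotic normality}

To obtain a sharp constant, we estimate the de-biasing correction and the leading bias term together. Put
\[
\psi:=QR_j+\frac12\sum_{l=k}^j\pi_l(R_l^2-1),\qquad \hat s^2:=\PN\psi^2-(\PN\psi)^2,
\]
and
\[
\hat U:=\hat\beta_{k,j}+\PN\psi+z_{\alpha-\eta}\,\hat s/\sqrt N+\sqrt{\bar h}\,\big(\bar\gamma\bar A+C_1\sqrt{\bar G}\big).
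\]
A lower confidence bound follows by changing the sign of $X_j$. Let
\[
\sigma_*^2:=\|v\|_2^2+\|v\|_{4/3}^2 .
\]

\begin{theorem}[Regime $p\ge n$]\label{thm:normal}
The upper bound $\hat U$ is honest. Assume Conditions \ref{A1} and \ref{A2}, and
\begin{equation}\label{sharpcond}
\|v\|_0^{1/2}\,d\log p=o(\sqrt n),\qquad m\,d\log p=o(n).
\end{equation}
Then
\[
\sqrt N(\hat U-\beta_{k,j})/\sigma_*\rightsquigarrow\cN(z_{\alpha-\eta},1).
\]
\end{theorem}

If $\|v\|_0$ is bounded and $m=\cO(\sqrt n)$, then \eqref{sharpcond} reduces to the usual requirement $d=o(\sqrt n/\log p)$.

\section{Lower bounds}

In this section $L'\in[1,L)$ is a constant. Graphs in $\cB(L')$ thus lie away from the boundary of the model.

\subsection{The asymptotic variance}

The next result holds at each individual graph, so it also applies to procedures tailored to that graph.

\begin{theorem}[Regime $p\gg n$]\label{thm:eff}
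Let $B^0\in\cB(L')$, and compute $v$ and $\sigma_*$ from $B^0$. Assume $\|v\|_0=o(n)$ and $k/(n\|v\|_0)\to\infty$. Then every honest upper bound $U$ satisfies, for all $x>0$,
\begin{equation}\label{envelope}
\limsup_{n\to\infty}\ \PP_{B^0,\omega}\big(\sqrt n(U-\beta^0_{k,j})/\sigma_*\le x\big)\le\Phi(x-z_\alpha).
\end{equation}
Suppose in addition that $B^0$ has bounded degrees and $n^3\le k\le e^{\sqrt n}$. Then \eqref{envelope} holds even if $U$ is honest only over the graphs in $\cB(L)$ with at most $D$ parents per node, for any $D$ with $D\log k/\sqrt n\to\infty$.
\end{theorem}

Under the conditions of Theorem \ref{thm:normal}, the probability in \eqref{envelope} for $U=\hat U$ converges to $\Phi(x\sqrt{1-\eta}-z_{\alpha-\eta})$. As $\eta$ is arbitrary, the envelope is sharp wherever both theorems apply. In this sense $\sigma_*^2$ is the efficiency bound for honest inference.

\subsection{The length of confidence intervals}

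Let $\mathcal S(d,v)$ be the set of graphs that satisfy Conditions \ref{A1} and \ref{A2} and have the given vector $v$. Let $B_v$ be the star whose only edges are $k\to l$, $k<l<j$, with weights $-v_l$. It belongs to $\cB(L')$ exactly when $1+\|v\|_2^2\le L'+1/L'$.

\begin{theorem}[Regime $p\gg n$]\label{thm:lower}
Assume $1\le d\le\sqrt n/\log p$, $\|v\|_0\le d+1$, $B_v\in\cB(L')$, $k\ge n^3$ and $\log p=\cO(\log k)$. For every $\varepsilon>0$ there is a constant $c>0$ such that the length $|I|$ of every honest interval satisfies
\[
\liminf_{n\to\infty}\ \sup_{B\in\mathcal S(d,v)}\PP_{B,1}(|I|\ge c\rho_n)\ge1-2\alpha-\varepsilon .
\]
\end{theorem}

\subsection{Discussion}

Since $\|v\|_{4/3}\ge\|v\|_2$, the variance $\sigma_*^2$ is at least twice that of the de-biased Lasso. The factor is exactly two when $k$ has no child between $k$ and $j$. If $k$ has $a$ such children, each with weight $a^{-1/2}$, the factor is of order $\sqrt a$.

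The second part of Theorem \ref{thm:eff} locates the point at which this cost appears. Take a bounded-degree graph to which that part and Theorem \ref{thm:normal} apply, with $\log p\asymp\log k$. If coverage is required only for $o(\sqrt n/\log p)$ parents per node, the de-biased Lasso gives variance $\|v\|_2^2$. If it is required for any number of parents of larger order than $\sqrt n/\log p$, the bound is already $\sigma_*^2$. Dropping sparsity altogether then costs nothing more.

In the setting of Theorem \ref{thm:lower}, honest intervals of length $\cO_P(n^{-1/2})$ on $\mathcal S(d,v)$ exist if and only if
\[
\|v\|_{4/3}=\cO(1),\qquad\|v\|_1^2\,d\log p=\cO(\sqrt n),\qquad m=\cO(n).
\]
The three terms of $\rho_n$ have different sources. The first comes from a weak factor, spread over many early nodes, that acts on $k$, on its children and on $j$. The second arises because this common factor can be mistaken for separate weak parents of each child. The third comes from many weak paths $k\to l\to j$. It is present even at the empty graph, where $m\ge n^2$ forces the length $n^{-1/4}$.

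\section{Conclusion}

In an ordered Gaussian DAG with bounded spectrum, equal error variances allow the bias of a de-biased estimator to be bounded from the data. Sparsity is then needed only for precision. In the regimes of Theorems \ref{thm:normal}--\ref{thm:lower}, the resulting loss is given by the variance $\sigma_*^2$ and the length $\rho_n$.

We have not treated estimation of the ordering, and our model does not impose the separation condition that \citet{jvdg} use for that step. The tuning constants depend on $L$ and have not been calibrated for finite samples. Outside \eqref{sharpcond} we determine the order of the length but not the constant.

\section{Proofs}

Constants $C$ may change from line to line. For a random variable $Y$ we write $\|Y\|:=(\E Y^2)^{1/2}$.

\subsection{Proofs for coverage and precision}

In this subsection, constants depend only on $L$ and $\eta$.

\begin{proof}[Proof of Lemma \ref{lem:bias}]
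Restrict $B$, $X$ and $\epsilon$ to the first $j-1$ nodes, calling the results $B'$, $X'$ and $\epsilon'$. Extended by zeros, $v=(I-B')^Te_k$. Hence $v^T\epsilon'=\theta^TX'$ with
\[
\theta:=(I-B')v=\Sigma_{B'}^{-1}e_k .
\]
As $\Sigma_{B'}$ is a principal submatrix of $\Sigma_B$, we have $\|\theta\|_2\le L$ and $\|v\|_2^2=\theta_k\le L$. The variable $Q_0:=v^T\epsilon'/\omega^2$ satisfies $\E(Q_0X')=e_k$. Put $\Delta:=Q-Q_0$. Since $R_j-\epsilon_j=(\beta_j-\hat\beta_j)^TX$ and $\E(Q\epsilon_j)=0$,
\begin{equation}\label{product}
|\hat\beta_{k,j}+\E(QR_j)-\beta_{k,j}|=|\E[\Delta(R_j-\epsilon_j)]|\le\sqrt{h_j}\,\|\Delta\| .
\end{equation}
We have $\|Q\|^2\le8L^3$ and $\|Q_0\|^2\le L$, so $\|\Delta\|\le C_1$. Note also that $G=\|\E(\Delta X_J)\|_2^2$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $X_1,\dots,X_{k-1}$. It annihilates $\epsilon_l$ for $l\ge k$. Thus $\Pi\Delta=\sum_{l\in V}\hat v_l\Pi(R_l-\epsilon_l)$ and $\|\Pi\Delta\|\le A$. Let $\zeta:=\Delta-\Pi\Delta$. We claim that there is a linear combination $Y=y^TX_J$ with
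\begin{equation}\label{lift}
Y-\Pi Y=\zeta,\qquad\|\Pi Y\|\le\gamma\|\zeta\| .
\end{equation}

Write $\zeta=x^TX'$ and take $Y=\sum_{l\in V}x_lX_l$. Then $\Pi Y=Y-\zeta$, and $\|Y-\zeta\|\le\omega\sqrt L\|x\|_2\le L\|\zeta\|$. This proves \eqref{lift} when $\gamma=L$.

In the remaining case, $J=J_1$ and $H<1/4$. By triangularity, $X_1,\dots,X_{k-1}$ and $(R_l)_{l\in V}$ span the same space as $X'$. So $\zeta=Y-\Pi Y$ for some $Y=\sum_{l\in V}c_lR_l$, and this $Y$ is a combination of $X_{J_1}$. The variable $Z:=\sum_lc_l(R_l-\epsilon_l)$ has $\|Z\|\le\sqrt H\|c\|_2$. Moreover $\Pi Y=\Pi Z$ and $\zeta=\sum_lc_l\epsilon_l+Z-\Pi Z$. Therefore $\|\zeta\|\ge(1-\sqrt H)\|c\|_2$ and $\|\Pi Y\|\le2\sqrt H\|\zeta\|\le\gamma\|\zeta\|$. This proves \eqref{lift}.

Now $\|y\|_2\le\sqrt L\|Y\|\le\sqrt L(1+L)\|\zeta\|\le C_1\|\zeta\|$. It follows that
\[
\|\zeta\|^2=\E(\zeta\Delta)=\E(Y\Delta)-\E(\Pi Y\cdot\Pi\Delta)\le\big(C_1\sqrt G+\gamma A\big)\|\zeta\| .
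\]
Insert $\|\Delta\|\le A+\|\zeta\|$ in \eqref{product}.
\end{proof}

Given the preceding columns, the $l$-th residual sum of squares in Step 1 has law $\omega^2\chi^2_{n_1-l+1}$. Hence $\mathrm{RSS}/\omega^2\sim\chi^2_f$ for every $B$, with $f\asymp n^2$. By Chebyshev's inequality, $|\chi^2_f-f|\le n\log n$ with probability tending to one. We condition on the first part of the sample and work on this event. The rescaled data then follow \eqref{sem} with the same $B$ and with an error variance, again denoted by $\omega^2$, such that
\begin{equation}\label{omega}
1\le\omega^2\le1+C\log n/n\le2 .
\end{equation}
Put $\delta:=d\log p/n$. Condition \ref{A2} gives $\log n/n\le\delta\le n^{-1/2}$ and $d\lambda\to0$. It also gives $\|v\|_1^2\delta\le L(d+1)\delta\to0$.

\begin{lemma}\label{lem:pilot}
Under Conditions \ref{A1} and \ref{A2}, with probability tending to one uniformly, there is no reset in Step 2, and
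\begin{gather*}
\max_{k\le l\le j}h_l\le C\delta,\qquad\max_{k\le l\le j}\|\hat\beta_l\|_0\le Cd,\qquad G+\|\Delta\|^2\le C\|v\|_1^2\delta,\\
|\hat v_l|\le|v_l|\quad(l\in V),\qquad\|\hat v-v\|_1\le2d\lambda .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\hat\Sigma$ be the Gram matrix of the second part, divided by $n_1$, and let $\boldsymbol\epsilon_l$ be its error columns. For $C_0$ large, Bernstein's inequality and a union bound show that the following hold for all $l$, with probability $1-\cO(1/p)$:
\begin{itemize}
\item $\|\hat\Sigma-\omega^2\Sigma_B\|_\infty\le\lambda$ (entrywise) and $\|\mathbf X_{<l}^T\boldsymbol\epsilon_l\|_\infty/n_1\le\lambda/2$;
\item for $k<l<j$, the vector $x=\mathrm{Cov}(X_{<l})^{-1}e_k$ is feasible in the definition of $x_l$, and $\|\mathbf X_{<l}x\|_2^2\le2Ln_1$;
\item for $k<l<j$, $|x_l^T\mathbf X_{<l}^T\boldsymbol\epsilon_l|/n_1\le\lambda/2$.
\end{itemize}
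The last item follows from the second by conditioning on $\mathbf X_{<l}$, which determines $x_l$.

Let $u$ be the error of the Lasso for node $l$, and $S:=\supp\beta_l$. The basic inequality is $u^T\hat\Sigma u+\lambda\|u_{S^c}\|_1\le3\lambda\|u_S\|_1$. It implies $\|u\|_1\le4\sqrt d\|u\|_2$, and so $u^T\hat\Sigma u\ge(1/L-16d\lambda)\|u\|_2^2$. Hence $\|u\|_2\le C\sqrt d\lambda$ and $\|u\|_1\le Cd\lambda$. Thresholding changes each entry in $S$ by at most $\lambda$, and it cannot increase the error outside $S$. It leaves at most $d+\|u\|_1/\lambda$ non-zero entries. This gives the bounds on $h_l$ and $\|\hat\beta_l\|_0$.

Next,
\[
\tilde\beta_{k,l}-\beta_{k,l}=x_l^T\mathbf X_{<l}^T\boldsymbol\epsilon_l/n_1-(\mathbf X_{<l}^T\mathbf X_{<l}x_l/n_1-e_k)^T(\hat\beta_l-\beta_l)
\]
has modulus at most $\lambda/2+Cd\lambda^2\le\lambda$. So $|\hat v_l|\le|v_l|$ and $|\hat v_l-v_l|\le2\lambda$, and $\hat v-v$ has at most $d$ non-zero entries. Since $I-B$ has operator norm at most $\sqrt L$,
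\[
\|\hat\theta-\theta\|_2\le\sum_{l\in V}|\hat v_l|\,\|\hat\beta_l-\beta_l\|_2+\sqrt L\,\|\hat v-v\|_2\le C\|v\|_1\sqrt\delta\to0 .
\]
Thus there is no reset. Finally $\Delta=(\hat\theta-\theta/\omega^2)^TX'$ and $G\le2L\|\Delta\|^2$, so \eqref{omega} gives the remaining bound.
\end{proof}

We now condition on the first two parts of the sample. Let $T:=V\cup\{j\}$ if $|J_1|\le n$, and $T:=\supp\hat v\cup\{j\}$ otherwise. Then $|T|\le n+1$. Put $\xi_l:=\PN\epsilon_l^2-\omega^2$.

\begin{lemma}\label{lem:dev}
Assume Condition \ref{A1}. There is a constant $C_L$, depending only on $L$, with the following property. For every $t\ge1$ and every outcome of Step 2, with probability at least $1-C_L/t-o(1)$,
\begin{gather}
h_l/4\le\hat h_l-\xi_l\le3h_l+C\log n/n\qquad(l\in T),\label{d1}\\
|\xi_j|\le\frac t{\sqrt N},\qquad
\Big|\sum_{l\in V}\xi_l\Big|\le t\sqrt{\frac mN},\qquad
\sup_{\tau>0}\Big|\sum_{l\in V}\pi_l(\tau)\xi_l\Big|\le\frac{t\hat\kappa}{\sqrt N},\label{d2}\\
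|\hat G-G|\le\frac G2+\frac{t\sqrt{|J|}}N,\qquad
|(\PN-\E)(QR_j)|\le t\sqrt{\frac{1+h_j}N}.\label{d3}
\end{gather}
The $o(1)$ term is uniform. On this event $h_j\le\bar h$, $A\le\bar A$, $G\le\bar G$ and $\gamma\le\bar\gamma$.
\end{lemma}

\begin{proof}
Put $M_l:=R_l-\epsilon_l$, which is independent of $\epsilon_l$. Then $\PN(\epsilon_lM_l)=\omega Z_l(\PN M_l^2/N)^{1/2}$ with $Z_l$ standard normal. With probability $1-o(1)$ we have $Z_l^2\le4\log n$ and $h_l/2\le\PN M_l^2\le2h_l$ for all $l\in T$. In that case
\[
2|\PN(\epsilon_lM_l)|\le\tfrac12\PN M_l^2+16\log n/N .
\]
Expanding $\PN R_l^2$ and using \eqref{omega} gives \eqref{d1}.

The $\xi_l$ are independent and centred, with variances at most $8/N$. Chebyshev's inequality gives the first two bounds in \eqref{d2}. For the third, order $\supp\hat v$ by decreasing $|\hat v_l|$. The ratios $\pi_l(\tau)/\pi_l=\min\{1,\tau(|\hat v_l|/\hat\kappa)^{1/3}\}$ are then non-increasing and lie in $[0,1]$. By summation by parts, the supremum is at most the largest absolute partial sum of $(\pi_l\xi_l)$. By Kolmogorov's maximal inequality and \eqref{weights}, this exceeds $t\hat\kappa/\sqrt N$ with probability at most $8/t^2$.

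Centred jointly Gaussian variables satisfy $\var(Y_1Y_2)\le2\|Y_1\|^2\|Y_2\|^2$. As $\|Q\|^2\le8L^3$, this gives the second bound in \eqref{d3}. It also shows that $\Omega:=\mathrm{Cov}(QX_J)$ has operator norm at most $32L^4$. With $u:=\E(QX_J)-e_k$ and $N':=\lfloor N/2\rfloor$, we have $\E\hat G=G$ and
\[
\var(\hat G)=\frac{2u^T\Omega u}{N'}+\frac{\mathrm{tr}(\Omega^2)}{N'^2}\le C_L\Big(\frac GN+\frac{|J|}{N^2}\Big).
\]
Since $(G/2+t\sqrt{|J|}/N)^2\ge t(G/N+|J|/N^2)$, Chebyshev's inequality gives the first bound in \eqref{d3}.

The last statement follows from \eqref{d1}--\eqref{d3} and from the Cauchy--Schwarz inequality $A^2\le(\sum_{l\in V}\hat v_l^2/\pi_l(\tau))(\sum_{l\in V}\pi_l(\tau)h_l)$.
\end{proof}

In the construction we take $t\ge C_L/\eta$.

\begin{proof}[Proof of Theorem \ref{thm:length}]
By Lemmas \ref{lem:bias} and \ref{lem:dev}, $\hat I$ covers $\beta_{k,j}$ with probability at least $1-\eta-o(1)$, uniformly over $\cB(L)$ and $\omega$.

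Now assume Condition \ref{A2} and write $\kappa:=\|v\|_{4/3}\ge1$. The bounds \eqref{d1}--\eqref{d3} hold with arbitrarily high probability if $t$ is replaced in them by a larger constant. Together with Lemma \ref{lem:pilot}, they give
\begin{equation}\label{hG}
\bar h=\cO_P(n^{-1/2}),\qquad\bar G=\cO_P\big(\|v\|_1^2\delta+\sqrt{|J|}/n\big).
\end{equation}
The first bracket in $\bar A^2$ is at most $\hat\kappa+\|\hat v\|_1/\tau$, by \eqref{weights}. The second is $\cO_P(\tau\|\hat v\|_1\delta+\hat\kappa/\sqrt n)$. The choice $\tau=\hat\kappa/(\|\hat v\|_1\delta\sqrt n)$ yields
\begin{equation}\label{Abar}
\bar A^2=\cO_P\big(\kappa^2/\sqrt n+\|v\|_1^2\delta\big).
\end{equation}
Since $|J|\le\max(n,m)$, the length of $\hat I$ is
\[
\cO_P\Big(n^{-1/2}+n^{-1/4}\min\big\{1,\ \kappa n^{-1/4}+\|v\|_1\sqrt\delta+m^{1/4}n^{-1/2}\big\}\Big)=\cO_P(\rho_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
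By \eqref{weights} and \eqref{omega},
\[
\sqrt{h_j}\,A\le\Big(\hat\kappa h_j\sum_{l\in V}\pi_lh_l\Big)^{1/2}
\le\frac12\sum_{l=k}^j\pi_lh_l\le\frac12\sum_{l=k}^j\pi_l(\E R_l^2-1).
\]
Lemma \ref{lem:bias} therefore gives
\begin{equation}\label{onesided}
\beta_{k,j}\le\hat\beta_{k,j}+\E\psi+\sqrt{h_j}\,(\gamma A+C_1\sqrt G).
\end{equation}
Up to an additive constant, $\psi$ is a quadratic form in centred Gaussian variables. It is non-degenerate because the coefficient of $\epsilon_j^2$ is $\hat\kappa/2$. Such a form has kurtosis at most $15$. The Berry--Esseen theorem, with Chebyshev's inequality for $\hat s^2$, shows that
\begin{equation}\label{clt}
\hat s^2/\var(\psi)\to1\ \text{in probability},\qquad\sqrt N(\PN\psi-\E\psi)/\hat s\rightsquigarrow\cN(0,1),
\end{equation}
uniformly in $B$ and in the outcome of Step 2. By \eqref{onesided}, \eqref{clt} and Lemma \ref{lem:dev}, the probability that $\hat U<\beta_{k,j}$ is at most $(\alpha-\eta)+\eta+o(1)$.

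Now assume Condition \ref{A2} and \eqref{sharpcond}, and work on the event of Lemma \ref{lem:pilot}. We have $|J_1|\le Cmd=o(n)$. Thus $\bar H=\cO_P(m\delta+\sqrt{m/n})=o_P(1)$, and so $\bar\gamma=o_P(1)$. H\"older's inequality gives
\[
\|v\|_1^2\delta\le\kappa^2\|v\|_0^{1/2}\delta=o(\kappa^2/\sqrt n).
\]
By \eqref{hG} and \eqref{Abar}, the last term of $\hat U$ is $o_P(\kappa/\sqrt n)$. By \eqref{product}, \eqref{omega} and \eqref{weights},
\[
|\hat\beta_{k,j}+\E\psi-\beta_{k,j}|\le C\|v\|_1\delta+C\delta\sum_{l=k}^j\pi_l\le C\kappa\|v\|_0^{1/2}\delta=o(\kappa/\sqrt n).
\]

It remains to compute $\var(\psi)$. Let $R$ be the vector of the $R_l$ with $l\in\supp\hat v\cup\{j\}$. The sum of the corresponding $h_l$ is at most $C\|v\|_0\delta\to0$, and $\omega\to1$. Hence $\mathrm{Cov}(R)-I\to0$ in operator norm. Up to a constant, $\psi=R^TMR$ with $M=\frac12(\hat ve_j^T+e_j\hat v^T+\diag(\pi))$. Consequently
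\[
\var(\psi)=(1+o(1))\,2\|M\|_F^2=(1+o(1))(\|\hat v\|_2^2+\hat\kappa^2)=(1+o(1))\,\sigma_*^2,
\]
where we used \eqref{weights} and $\|\hat v-v\|_1\to0$. The claim follows from \eqref{clt}.
\end{proof}

\subsection{Proofs for the lower bounds}

By rescaling we may take $\omega=1$. We write $\chi^2(P,P_0):=\int(dP/dP_0)^2dP_0-1$, and recall that the total variation distance is at most $\sqrt{\chi^2}$.

\begin{lemma}\label{lem:mix}
Let $K$ be a set of $q$ coordinates. Let $a$ be a vector vanishing on $K$, let $b\in\R$, and suppose $a_0:=\|a\|_2^2+|b|\le1/16$. For a unit vector $w$ supported on $K$, put $F_w:=aw^T+wa^T+bww^T$. Let $\bar P$ be the mixture of $\cN(0,I+F_w)^{\otimes n}$ over a random $w$, and let $P_0:=\cN(0,I)^{\otimes n}$.
\begin{enumerate}
\item[(i)] If $w$ is uniform on $\{\pm q^{-1/2}\}^K$ and $na_0\le\sqrt q$, then $\chi^2(\bar P,P_0)\le Cna_0/\sqrt q$ for a universal $C$.
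\item[(ii)] Suppose $K$ contains $s$ disjoint groups of size $u$. If $w$ has the entry $s^{-1/2}$ at one uniformly chosen place in each group, independently across groups, then $1+\chi^2(\bar P,P_0)\le\exp\{(s/u)e^{2na_0/s}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w'$ be an independent copy of $w$ and $x:=w^Tw'$. A Gaussian integral gives $1+\chi^2=\E\det(I-F_wF_{w'})^{-n/2}$. We have
\[
F_wF_{w'}=(a,\ w)\begin{pmatrix}x&bx\\ bx&\|a\|_2^2+b^2x\end{pmatrix}(a,\ w')^T,
\]
and $(a,\ w')^T(a,\ w)=\diag(\|a\|_2^2,x)$. Therefore
\[
\det(I-F_wF_{w'})=(1-\|a\|_2^2x)^2-b^2x^2\ge(1-a_0|x|)^2 ,
\]
which yields $1+\chi^2\le\E e^{2na_0|x|}$. In case (i), $Z:=\sqrt q\,x$ is sub-Gaussian with parameter one, and $\E e^{c|Z|}-1\le c\,\E(|Z|e^{2|Z|})$ for $0\le c\le2$. In case (ii), $sx$ is binomial with parameters $s$ and $1/u$.
\end{proof}

\subsubsection*{Perturbing a graph}

Fix $B^0\in\cB(L')$ and transform the data to $r:=(I-B^0)^TX$. Under $B^0$ this vector is standard normal. If instead $r$ follows \eqref{sem} with weights $\Gamma$ and unit error variances, then $X$ follows \eqref{sem} with unit error variances and
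\begin{equation}\label{compose}
B=B^0+(I-B^0)\Gamma,\qquad\beta_{k,j}=\beta^0_{k,j}+\sum_{l\in V}v_l\Gamma_{l,j}.
\end{equation}
Here and below, $v$ is computed from $B^0$. Since $\Sigma_B=(I-B^0)^{-T}\Sigma_\Gamma(I-B^0)^{-1}$, we have $B\in\cB(L)$ whenever the operator norm of $\Sigma_\Gamma-I$ is below a constant depending on $L$ and $L'$.

The next construction inserts a common factor while keeping all error variances equal to one. Given $g=(g_k,\dots,g_j)$ and a unit vector $w\in\R^{k-1}$, put $r_l:=\epsilon_l$ for $l\notin\{k,\dots,j\}$. Put $W_k:=\sum_{i<k}w_ir_i$, and for $l=k,\dots,j$ define
\begin{equation}\label{factor}
r_l:=\epsilon_l+g_lW_l,\qquad
W_{l+1}:=\frac{W_l-g_l\epsilon_l}{\sqrt{1+g_l^2}}=\sqrt{1+g_l^2}\,W_l-\frac{g_l\,r_l}{\sqrt{1+g_l^2}} .
\end{equation}
Let $P_g$ be the law of $n$ observations with independent centred normal coordinates, of variance $1+g_l^2$ for $k\le l\le j$ and of variance one otherwise.

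\begin{lemma}\label{lem:factor}
Suppose $\|g\|_2\to0$. For large $n$, \eqref{factor} defines for every $w$ a graph $B\in\cB(L)$, whose weight $\beta_{k,j}$ does not depend on $w$. If $g_j\ge0$ and $v_lg_l\le0$ for $l\in V$, then
\[
\beta_{k,j}-\beta^0_{k,j}=(1+o(1))\,g_j\sum_{l\in V}|v_lg_l| .
\]
The $\chi^2$-divergence from $P_g$ of the mixture over $w$ obeys the bounds of Lemma \ref{lem:mix}, with $q=k-1$ and $a_0\le\|g\|_2^2$.
\end{lemma}

\begin{proof}
By the second expression for $W_{l+1}$, each $W_l$ is a linear function of $r_1,\dots,r_{l-1}$. So $r$ follows \eqref{sem} with unit error variances. Iterating that expression gives, for $l\in V$,
\[
\Gamma_{l,j}=-g_jg_l\,(1+g_l^2)^{-1/2}\prod_{l<i<j}(1+g_i^2)^{1/2}.
\]
The factor multiplying $-g_jg_l$ lies between $e^{-\|g\|_2^2/2}$ and $e^{\|g\|_2^2/2}$. With \eqref{compose}, this proves the formula for $\beta_{k,j}$.

Put $\tilde r_l:=r_l/\sqrt{1+g_l^2}$. The pair $(\tilde r_l,W_{l+1})$ is a rotation of $(\epsilon_l,W_l)$. By induction, $\tilde r_k,\dots,\tilde r_l,W_{l+1}$ are independent standard normal variables. By the first expression for $W_{l+1}$, we have $\E(\tilde r_lr_i)=a_lw_i$ for $i<k$, where $|a_l|\le|g_l|$ and $a_l$ does not depend on $w$. After this standardization, $r$ therefore has covariance $I+F_w$ with $b=0$, and $P_g$ becomes $P_0$. This gives the last statement. It also shows that $\Sigma_\Gamma-I$ has operator norm $\cO(\|g\|_2)$, so that $B\in\cB(L)$ for large $n$.
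\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Fix $y>x$ and write $\kappa=\|v\|_{4/3}$. Put $\mu:=y\kappa/\sigma_*$ and $\nu:=y\|v\|_2/\sigma_*$, so that $\mu^2+\nu^2=y^2$. In \eqref{factor} take
\[
g_j:=(\mu/\sqrt n)^{1/2},\qquad g_l:=-\sign(v_l)\,g_j\,(|v_l|/\kappa)^{1/3}\quad(l\in V).
\]
Then
\[
\sum_{l=k}^jg_l^4=\frac{2\mu^2}n,\qquad
g_j\sum_{l\in V}|v_lg_l|=\frac{\mu\kappa}{\sqrt n},\qquad
\|g\|_2^2\le2y\sqrt{\|v\|_0/n}\to0 .
\]
Draw $w$ as in Lemma \ref{lem:mix}(i). As $n\|g\|_2^2/\sqrt k\to0$, the mixture is within $o(1)$ of $P_g$ in total variation.

Next add $\phi^Tr$ to $r_j$, where $\phi:=\nu v/(\|v\|_2\sqrt n)$, extended by zeros. This adds $\phi$ to the $j$-th column of $\Gamma$ and leaves the error variances unchanged. The resulting graphs lie in $\cB(L)$ for large $n$, and all of them have
\begin{equation}\label{shift}
\beta_{k,j}-\beta^0_{k,j}=\frac{(1+o(1))\mu\kappa+\nu\|v\|_2}{\sqrt n}=(1+o(1))\frac{y\sigma_*}{\sqrt n}.
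\end{equation}
The addition is a fixed linear map of the data. So the new mixture is within $o(1)$ of $P_1:=\cN(0,I+E)^{\otimes n}$, where, with $g$ extended by zeros,
\[
I+E=(I+e_j\phi^T)\diag(1+g_l^2)(I+\phi e_j^T).
\]
Up to a term of Frobenius norm $\cO(1/n)$, $E$ equals $\diag(g_l^2)+e_j\phi^T+\phi e_j^T$. Hence $n\|E\|_F^2=2\mu^2+2\nu^2+o(1)\to2y^2$.

Let $\lambda_i$ be the eigenvalues of $E$. Under $P_0$, the log-likelihood ratio of $P_1$ is
\[
\frac12\sum_i\sum_{s=1}^n\Big(\frac{\lambda_i}{1+\lambda_i}Z_{i,s}^2-\log(1+\lambda_i)\Big)
\]
with independent standard normal $Z_{i,s}$. Since $\max_i|\lambda_i|\to0$, Lyapunov's theorem shows that it converges in law to $\cN(-y^2/2,y^2)$. By Le Cam's third lemma, the limit under $P_1$ is $\cN(y^2/2,y^2)$.

By \eqref{shift} and honesty, the event $\{U\le\beta^0_{k,j}+x\sigma_*/\sqrt n\}$ has probability at most $\alpha+o(1)$ under the mixture, and hence under $P_1$. By the Neyman--Pearson lemma, its probability under $P_0$ is at most $\Phi(y-z_\alpha)+o(1)$. Letting $y\downarrow x$ proves \eqref{envelope}.

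For the second statement, $n\|g\|_2^2=\cO(\sqrt n)$. Draw $w$ as in Lemma \ref{lem:mix}(ii), with $s=\lceil C\sqrt n/\log k\rceil$ and $u=\lfloor(k-1)/s\rfloor$. Choose $C$ so that $e^{2n\|g\|_2^2/s}\le\sqrt k$. Then $\log(1+\chi^2)=\cO(s^2/\sqrt k)\to0$. Each column of $\Gamma$ has at most $s+\|v\|_0$ non-zero entries. By \eqref{compose}, every node of $B$ has $\cO(s)=o(D)$ parents. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $B^0=B_v$, which belongs to $\mathcal S(d,v)$ and has $\beta^0_{k,j}=0$. By passing to subsequences, it suffices to treat each term of \eqref{rho} separately.

We use the following observation. Consider two priors on $\cB(L)$ whose mixtures are within $\varepsilon+o(1)$ in total variation. Suppose that $\beta_{k,j}=0$ under the first, and that $\beta_{k,j}\ge\ell$ with probability $1-o(1)$ under the second. Honesty applies to $\{\inf I\le0\}$ under the first mixture and to $\{\sup I\ge\ell\}$ under the second. Hence, under the first mixture,
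\begin{equation}\label{twoprior}
\PP(|I|\ge\ell)\ge1-2\alpha-\varepsilon-o(1).
\end{equation}
Below, $c_0>0$ is a sufficiently small constant depending on $\varepsilon$, $L$ and $L'$. By Pinsker's inequality, changing the variance of one independent coordinate from $1$ to $1+c_0/\sqrt n$ moves the law of the sample by at most $c_0$ in total variation.

\medskip\noindent\emph{The first term.}
Apply Theorem \ref{thm:eff} to $U=\sup I$, with $x$ so small that $\Phi(x-z_\alpha)\le\alpha+\varepsilon$. Together with coverage at $B^0$, this gives \eqref{twoprior} at $B^0$ with $\ell=x\|v\|_{4/3}/\sqrt n$.

\medskip\noindent\emph{The second term.}
If $d=1$, this term is bounded by a multiple of the first, because $\log p\le\sqrt n$. Let $d\ge2$ and put
\[
g_0^2:=\frac{(d-1)\log k}{8n},\qquad u:=\lfloor(k-1)/d^2\rfloor .
\]
Assign to each $l\in\supp v$ its own $d-1$ groups of $u$ nodes in $\{1,\dots,k-1\}$, with all groups disjoint. This is possible because $(d+1)(d-1)\le d^2$. Draw independent vectors $w^{(l)}$ on these groups as in Lemma \ref{lem:mix}(ii). The first prior is given by
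\[
r_l=\epsilon_l+g_0\sum_{i<k}w_i^{(l)}r_i\quad(l\in\supp v),\qquad r_l=\epsilon_l\quad\text{otherwise}.
\]
Here $B^0\Gamma=0$, so $B=B^0+\Gamma$. Row $k$ is unchanged and every node has at most $d$ parents. Also $\Gamma$ has operator norm $g_0\to0$. Hence this prior is supported on $\mathcal S(d,v)$ for large $n$.

The mixture is a product over independent blocks. After standardizing the $r_l$, each non-trivial block is of the form in Lemma \ref{lem:mix}(ii), with $s=d-1$ and $a_0\le g_0^2$. Let $P'$ be the law with independent coordinates of variance $1+g_0^2$ on $\supp v$ and variance one elsewhere. Using $d^4\le n^2\le k^{2/3}$, the divergence of the mixture from $P'$ satisfies
\[
\log(1+\chi^2)\le d^2k^{1/4}/u=\cO(d^4k^{-3/4})\to0 .
\]

For the second prior, use \eqref{factor} with $g_l=-\sign(v_l)g_0$ for $l\in V$ and $g_j=(c_0/\sqrt n)^{1/2}$. Draw $w$ as in Lemma \ref{lem:mix}(i). We have $\|g\|_2^2\le d^2\log k/n+c_0/\sqrt n\to0$, and so $n\|g\|_2^2/\sqrt k\to0$. This mixture is within $o(1)$ of $P_g$, which is within $c_0$ of $P'$. By Lemma \ref{lem:factor}, \eqref{twoprior} holds with
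\[
\ell=\tfrac12g_jg_0\|v\|_1\asymp\|v\|_1\sqrt{d\log p}\,/\,n^{3/4}.
\]

\medskip\noindent\emph{The third term.}
If $m\le n$, this term is at most the first. Otherwise let $K:=\{k+1,\dots,j-1\}$, so that $q=m-1\ge n$, and draw $w$ as in Lemma \ref{lem:mix}(i). Define $a_1,a_2>0$ by $a_1^2:=c_0\min(1,\sqrt q/n)$ and $a_2^2:=c_0/\sqrt n$, and note that $a_2\le a_1$. The first prior is the point mass at $B^0$. The second is given by
\[
r_l=\epsilon_l+a_1w_lr_k\quad(l\in K),\qquad
r_j=\epsilon_j-a_2\sum_{l\in K}w_l\epsilon_l=\epsilon_j+a_1a_2r_k-a_2\sum_{l\in K}w_lr_l,
\]
and $r_l=\epsilon_l$ otherwise. After $r_j$ is divided by $\sqrt{1+a_2^2}$, the covariance of $r$ is $I+F_w$ with
\[
a=a_1e_k-a_2(1+a_2^2)^{-1/2}e_j,\qquad b=a_1^2 .
\]
Thus $a_0\le3a_1^2$. For small $c_0$ these graphs lie in $\cB(L)$, and by Lemma \ref{lem:mix}(i) their mixture is within $C\sqrt{c_0}+c_0\le\varepsilon$ of $P_0$. By \eqref{compose},
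\[
\beta_{k,j}=a_2\Big(a_1-\sum_{l\in K}v_lw_l\Big).
\]
The sum has mean zero and variance at most $L/q=o(a_1^2)$. So \eqref{twoprior} holds with
\[
\ell=a_1a_2/2\asymp\min(m,n^2)^{1/4}/n^{3/4}.\qedhere
\]
\end{proof}

\end{document}
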